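# On the oracle complexity of unconstrained weakly co-coercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang extended the convergence theory of the variable-step projection algorithm to weakly co-coercive mappings. We ask how much faster any other algorithm can be. We consider unconstrained problems whose co-coercivity function is $1/L(\max\{\|f(x)\|,\|f(y)\|\})$, where $L$ is positive, continuous and nondecreasing. For every such $L$ we determine, up to absolute constant factors, how many evaluations are needed in unrestricted dimension to reach $\|f(x)\|\le\varepsilon$ when a solution lies within distance $R$. The lower bound covers all randomized algorithms. For fixed $\varepsilon$ and growing $R$, the variable-step algorithm with suitable step lengths has optimal order if and only if $\int_0^\infty ds/L(s)<\infty$. As an application, monotone $(L_0,L_1)$-Lipschitz equations are shown to have complexity of exact order $1+L_0R/\varepsilon+(L_1R)^{6/5}$ for $\varepsilon\le L_0/L_1$. In this range, this closes a logarithmic gap left by Rudomanov, Fomin, Gasnikov and Stonyakin.

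*Keywords:* Variational inequality; Weakly co-coercive; Oracle complexity; Lower bound; Generalized Lipschitz condition

## 1. Introduction

Given a closed convex set $C\subseteq\mathbb R^n$ and a mapping $f:\mathbb R^n\to\mathbb R^n$, the variational inequality asks for $x\in C$ with
$$\langle f(x),y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$
Yang [1] calls $f$ *weakly co-coercive* if $\langle f(x)-f(y),x-y\rangle\ge g(x,y)\|f(x)-f(y)\|^2$ for a positive continuous function $g$. Under this and some auxiliary conditions he proved convergence results for Auslender's iteration [2],
$$x^{k+1}=P_C\Big[x^k-\rho_k\frac{f(x^k)}{\|f(x^k)\|}\Big],\tag{1.2}$$
and for its relaxed version due to Fukushima [3]. Convergence results for the larger class of paramonotone mappings followed [4].

These results do not say whether (1.2) is efficient. Let $C=\mathbb R^n$, so that (1.1) means $f(x)=0$, and suppose that there is a solution of norm at most $R$. If $g$ is a constant $1/L_0$, then (1.2) needs of the order of $(L_0R/\varepsilon)^2$ evaluations to reach $\|f(x)\|\le\varepsilon$. Halpern's iteration needs only of the order of $L_0R/\varepsilon$, which is optimal [5,6]. We study how much of this acceleration survives under weak co-coercivity.

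To do so we must say how fast $g$ may decay. The example in [1] is $f(x)=1-e^{-x}$ with $g(x,y)=\min(e^x,e^y)$, and there $1/g(x,y)\le1+\max\{|f(x)|,|f(y)|\}$. This suggests taking
$$g(x,y)=\frac1{L(\max\{\|f(x)\|,\|f(y)\|\})},\qquad x,y\in\mathbb R^n,\tag{1.3}$$
where $L:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. We call $L$ the *modulus*.

An *algorithm* evaluates $f$ at points $x^1,x^2,\dots$, each a Borel function of the earlier answers and a random seed. It may know $n,L,R,\varepsilon$. Let $\mathcal N_L(R,\varepsilon)$ be the least $N\ge1$ with the following property: in each dimension some algorithm achieves $\min_{k\le N}\|f(x^k)\|\le\varepsilon$ with probability at least $1/2$ for every continuous $f$ that is weakly co-coercive with the function (1.3) and has a zero of norm at most $R$. Put
$$\Psi(s)=\int_0^s\frac{dt}{L(t)},\qquad\sigma_j=2^j\varepsilon,\qquad r_j=\frac{\sigma_j}{L(\sigma_j)}\qquad(j\in\mathbb Z),$$
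$$U_J=R\Big(\sum_{j=1}^Jr_j^{-2}\Big)^{1/2},\qquad V_J=\frac{R^2}{\Psi(\sigma_J)^2},\qquad\Gamma=\min_{J\ge0}\max\{U_J,V_J\}.$$
Our main result is that, for every modulus and all $R,\varepsilon>0$,
$$\frac{\Gamma}{40000}\le\mathcal N_L(R,\varepsilon)\le1+40000\,\Gamma.\tag{1.4}$$
The constants are not optimized. For fixed $\varepsilon$, the cost of (1.2) with the best step lengths grows like $R^2$. By (1.4), no algorithm improves this order when $\Psi(\infty)<\infty$, and some algorithm does when $\Psi(\infty)=\infty$. Every exponent of $R$ between $1$ and $2$ occurs for some modulus.

The closest earlier work concerns Lipschitz constants that grow with $\|f\|$, an idea from minimization [7,8]. For monotone $(L_0,L_1)$-Lipschitz equations, Choudhury and Loizou [9] obtained the bound $O(1+(L_0R/\varepsilon)^2+(L_1R)^2)$, and [10, Table 58] reports $O(1+L_0R/\varepsilon+(L_1R)^{4/3})$. Rudomanov, Fomin, Gasnikov and Stonyakin [11] showed that the complexity is $1+L_0R/\varepsilon+(L_1R)^{6/5}$ up to a factor $\log^{4/5}(2+L_1R)$, with a lower bound valid for randomized methods. The exponent $6/5$ is therefore theirs. We treat arbitrary moduli, prove the lower bound within the smaller weakly co-coercive class, and lose no logarithm. Our upper bound combines known methods; the main contribution is the construction behind the lower bound.

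Section 2 analyzes (1.2) and proves the upper bound. Section 3 proves the lower bound and decides when (1.2) has optimal order. Section 4 applies the results to $(L_0,L_1)$-Lipschitz equations.

## 2. An accelerated algorithm with variable steps

Fix a modulus $L$ and numbers $R,\varepsilon>0$. All vector norms are Euclidean. We use the following conditions.

**(A)** $f:\mathbb R^n\to\mathbb R^n$ is continuous, and $f(x^*)=0$ for some $x^*$ with $\|x^*\|\le R$.

**(B)** For all $x,y$,
$$\langle f(x)-f(y),x-y\rangle\ge\frac{\|f(x)-f(y)\|^2}{L(\max\{\|f(x)\|,\|f(y)\|\})}.$$

**(B′)** $f$ is monotone, and $\|f(x)-f(y)\|\le L\big(\max_{z\in[x,y]}\|f(z)\|\big)\|x-y\|$ for all $x,y$.

**Remark.** By the Cauchy–Schwarz inequality, (B) implies (B′). Any weakly co-coercive $f$ satisfying (A), with $\|f(x)\|\to\infty$ as $\|x\|\to\infty$, satisfies (B) for some modulus. Indeed, let $m(s)$ be the maximum of $1/g(x,y)$ on the compact set where $\|f(x)\|,\|f(y)\|\le s$, and take $L(s)=\int_s^{s+1}m(t)\,dt$.

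We shall twice use the fact that a variational inequality with a continuous strongly monotone mapping on a nonempty closed convex set has exactly one solution [12, Theorem 2.3.3].

**Lemma 2.1.** *For $J\ge1$ we have $\sum_{j=-\infty}^Jr_j\le2\Psi(\sigma_J)$ and $V_{J-1}\le4V_J$. The minimum defining $\Gamma$ is attained, and there is $J_0\ge1$ with $U_{J_0}\ge V_{J_0}\ge\Gamma/4$.*

**Proof.** The first inequality follows from $\Psi(\sigma_j)-\Psi(\sigma_{j-1})\ge r_j/2$, and the second from the concavity of $\Psi$. By Hölder's inequality,
$$J^3\le\Big(\sum_{j=1}^Jr_j\Big)^2\sum_{j=1}^Jr_j^{-2}\le4U_J^2/V_J.$$
So $U_J<V_J$ implies $J^3\le4V_0$, and there is a first index $J_0$ with $U_{J_0}\ge V_{J_0}$. Since $U_0=0$, we have $J_0\ge1$. As $U_J$ increases and $V_J$ decreases, the minimum is attained at some $J\le J_0$. Finally, $\Gamma\le V_{J_0-1}\le4V_{J_0}$. □

The next lemma strengthens (B) by integrating it along a segment of values of $f$. For gradients of convex $(L_0,L_1)$-smooth functions, compare [13, Lemma 2.7].

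**Lemma 2.2.** *Under (A) and (B), $\langle f(x),x-x^*\rangle\ge\|f(x)\|\,\Psi(\|f(x)\|)$ for every $x$.*

**Proof.** Put $p=f(x)$, $d=x-x^*$ and $y_t=x^*+td$. For $\delta>0$ and $t\in[0,1]$ let $z_t$ be the unique solution of
$$f(z_t)+\delta z_t=tp+\delta y_t.$$
Then $z_0=x^*$ and $z_1=x$. Monotonicity gives
$$\begin{aligned}0&\le(1-t)\langle f(z_t),z_t-x^*\rangle+t\langle f(z_t)-p,z_t-x\rangle\\&=\langle f(z_t)-tp,z_t-y_t\rangle+t(1-t)\langle p,d\rangle.\end{aligned}$$
Hence $\|f(z_t)-tp\|^2\le\delta\langle p,d\rangle/4$, so $f(z_t)\to tp$ as $\delta\to0$.

For $t=i/m$ and $t'=(i-1)/m$, subtract the two defining equations and use (B):
$$\frac1m\langle p+\delta d,z_t-z_{t'}\rangle\ge\frac{\|f(z_t)-f(z_{t'})\|^2}{L(\max\{\|f(z_t)\|,\|f(z_{t'})\|\})}.$$
Summing over $i=1,\dots,m$ and letting $\delta\to0$ gives
$$\langle p,d\rangle\ge\|p\|\sum_{i=1}^m\frac{\|p\|/m}{L(i\|p\|/m)}.$$
Now let $m\to\infty$. □

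**Algorithm 1.** Given a level $S>0$ and step lengths $\rho_k>0$, start from $x^1=0$ and apply (1.2) with $C=\mathbb R^n$ until $\|f(x^k)\|\le S$.

A finite run uses finitely many $\rho_k$, so the conditions $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$ of [1] do not restrict it. Given Lemma 2.2, both arguments in the next proof are standard; compare [13, Section 4] and [14].

**Theorem 2.1.** (i) *Under (A) and (B), Algorithm 1 with $\rho_k=\Psi(S)$ stops after at most $1+R^2/\Psi(S)^2$ evaluations, at a point within distance $R$ of $x^*$.*

(ii) *For each $N\ge1$ there is a mapping on $\mathbb R^2$ satisfying (A) and (B) for which, whatever the step lengths, the iterates of Algorithm 1 satisfy $\|f(x^k)\|\ge L(0)R/\sqrt{eN}$ for $k\le N$.*

**Proof.** We have
$$\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-2\rho_k\frac{\langle f(x^k),x^k-x^*\rangle}{\|f(x^k)\|}+\rho_k^2.\tag{2.1}$$
By Lemma 2.2, each step in (i) lowers the squared distance by at least $\Psi(S)^2$. This proves (i).

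For (ii), identify $\mathbb R^2$ with $\mathbb C$. Take $|x^*|=R$ and $\theta\in(0,\pi/2]$ with $\sin^2\theta=1/N$, and put
$$f(x)=L(0)\sin\theta\,(\sin\theta+\mathrm i\cos\theta)(x-x^*).$$
Then $\langle f(x)-f(y),x-y\rangle=\|f(x)-f(y)\|^2/L(0)$, so (B) holds. The line through $x$ with direction $f(x)$ has distance $\|x-x^*\|\cos\theta$ from $x^*$. Therefore $\|f(x^k)\|\ge L(0)R\sin\theta\cos^{k-1}\theta\ge L(0)R/\sqrt{eN}$ for $k\le N$. □

Once $\|f\|$ is small enough, we switch to the fast extragradient method of Lee and Kim [15], restarted whenever the residual has been halved.

**Algorithm 2.** Start from a point $y$ at which $f$ has been evaluated.

*Step 1.* Put $s=\|f(y)\|$. If $s\le\varepsilon$, stop. Otherwise put $\gamma=1/(100L(8s))$ and $z^0=y$.

*Step 2.* For $k=0,1,\dots$ compute
$$w^k=y+\tfrac k{k+1}\big(z^k-y-\gamma f(z^k)\big),\qquad z^{k+1}=y+\tfrac k{k+1}(z^k-y)-\gamma f(w^k),$$
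until the first index $K$ with $\|f(z^K)\|\le s/2$.

*Step 3.* Replace $y$ by $z^K$ and go to Step 1.

**Lemma 2.3.** *Assume (A) and (B′).*

(i) *If $\|f(x)\|+L(S)\|x'-x\|<S$, then $\|f(x')-f(x)\|\le L(S)\|x'-x\|$.*

(ii) *$\Psi(\|f(x)\|)\le\|x-x^*\|$ for every $x$.*

**Proof.** (i) If $\|f\|$ reached $S$ on $[x,x']$, then (B′) at the first such point $z$ would give $S\le\|f(x)\|+L(S)\|z-x\|<S$. So $\|f\|<S$ on the segment, and (B′) gives the claim.

(ii) Let $s=\|f(x)\|$, and let $y_i$ be the first point of $[x^*,x]$ where $\|f\|=is/m$. By (B′), $\|y_i-y_{i-1}\|\ge(s/m)/L(is/m)$. Sum over $i=1,\dots,m$ and let $m\to\infty$. □

**Lemma 2.4.** *Under (A) and (B′), Step 2 terminates, and*
$$\|z^K-x^*\|^2\le\|y-x^*\|^2-(K\gamma s/11)^2.$$

**Proof.** Move the origin to $y$, measure points in units of $\gamma s$, and measure values of $f$ in units of $s$. With $u^k=f(z^k)$ and $v^k=f(w^k)$ we then have
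$$z^0=0,\quad\|u^0\|=1,\quad w^k=\tfrac k{k+1}(z^k-u^k),\quad z^{k+1}=\tfrac k{k+1}z^k-v^k.$$
Lemma 2.3(i) with $S=8s$ becomes
$$\|f(x')-f(x)\|\le\tfrac1{100}\|x'-x\|\quad\text{if }\ \|f(x)\|+\tfrac1{100}\|x'-x\|<8.\tag{2.2}$$

Let $E_k=k^2\|u^k\|^2+2k\langle u^k,z^k\rangle$, the potential of [15]. We prove by induction that
$$\|z^k\|\le2(k+1),\qquad\|u^k\|\le3,\qquad E_k\le0.\tag{2.3}$$
This is true for $k=0$. If it holds for $k$, then $\|w^k-z^k\|\le5$, so (2.2) gives
$$\|v^k-u^k\|\le1/20.\tag{2.4}$$
Hence $\|v^k\|\le4$, $\|z^{k+1}\|\le2(k+2)$ and $\|z^{k+1}-w^k\|\le7$. Using
$$k(k+1)(z^{k+1}-z^k)=-kz^k-k(k+1)v^k=-(k+1)z^{k+1}-(k+1)^2v^k$$
and $(k+1)(z^{k+1}-w^k)=ku^k-(k+1)v^k$, we obtain
$$\begin{aligned}E_k-E_{k+1}={}&2k(k+1)\langle u^{k+1}-u^k,z^{k+1}-z^k\rangle\\&+(k+1)^2\big(\|z^{k+1}-w^k\|^2-\|u^{k+1}-v^k\|^2\big).\end{aligned}$$
Both terms are nonnegative, by monotonicity and (2.2). So $E_{k+1}\le0$. Monotonicity between $z^{k+1}$ and $0$ now gives
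$$(k+1)\|u^{k+1}\|^2\le-2\langle u^{k+1},z^{k+1}\rangle\le-2\langle u^0,z^{k+1}\rangle\le4(k+2).$$
Thus $\|u^{k+1}\|\le3$, and (2.3) is proved.

From $E_k\le0$ and $\langle u^k,z^k-x^*\rangle\ge0$ we get $k\|u^k\|\le2\|x^*\|$, so $K$ is finite. Since $\|u^K\|\le1/2$, (2.2) forces $\|z^K\|\ge50$, whence $K\ge24$. For $k<K$, the inequality $E_k\le0$ also gives $\|z^k\|\ge k\|u^k\|/2\ge k/4$.

Put $D_k=\|x^*\|^2-\|z^k-x^*\|^2$. Since $\langle v^k,w^k-x^*\rangle\ge0$,
$$\|z^{k+1}-x^*\|^2\le\big\|\tfrac k{k+1}z^k-x^*\big\|^2-\tfrac{2k}{k+1}\langle u^k,v^k\rangle+\|v^k\|^2.$$
After expansion this reads
$$(k+1)D_{k+1}\ge kD_k+\tfrac k{k+1}\|z^k\|^2+\eta_k,\qquad\eta_k=k\|u^k\|^2-k\|u^k-v^k\|^2-\|v^k\|^2.$$
Here $\eta_0=-1$. For $1\le k<K$, (2.4) gives $\|u^k-v^k\|\le\|u^k\|/10$, so $\eta_k\ge(0.99k-1.21)\|u^k\|^2$. Thus $\eta_1\ge-2$, and $\eta_k\ge0$ for $2\le k<K$. Summing and using $K\ge24$,
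$$KD_K\ge\sum_{k=1}^{K-1}\frac{k^2}{32}-3=\frac{(K-1)K(2K-1)}{192}-3\ge\frac{K^3}{121}.$$
In the original units this is the assertion. □

**Theorem 2.2.** *Assume (A) and (B′). If $\|y-x^*\|\le R$ and $\|f(y)\|\le\sigma_J$ with $J\ge0$, then Algorithm 2 stops after at most $35200\,U_{J+3}$ further evaluations.*

**Proof.** Give a pass through Step 2 the label $j$ if $\sigma_{j-1}<s\le\sigma_j$. Different passes have different labels in $\{1,\dots,J\}$. In pass $j$,
$$\gamma s\ge\frac{\sigma_{j-1}}{100L(\sigma_{j+3})}=\frac{r_{j+3}}{1600}.$$
Let $K_j$ be the length of this pass. Lemma 2.4 gives $\sum_jK_j^2r_{j+3}^2\le(17600R)^2$. By the Cauchy–Schwarz inequality, $\sum_jK_j\le17600\,U_{J+3}$. Each iteration uses at most two evaluations. □

**Theorem 2.3.** *Under (A) and (B), a deterministic algorithm finds a point with $\|f(x)\|\le\varepsilon$ in at most $1+40000\,\Gamma$ evaluations.*

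**Proof.** Let $J^*$ attain the minimum in $\Gamma$, and put $J=\max\{J^*-3,0\}$. Run Algorithm 1 as in Theorem 2.1(i) with $S=\sigma_J$. By Lemma 2.1 this costs at most $1+V_J\le1+64\Gamma$ evaluations. If $J=0$ we are done. Otherwise Algorithm 2 finishes with at most $35200\,U_{J^*}\le35200\,\Gamma$ more. □

## 3. A lower bound for arbitrary algorithms

Fix integers $J\ge1$ and $N\ge1$ with
$$N\le10^{-4}\min\{U_J,V_J\}.\tag{3.1}$$

We construct a difficult mapping through its inverse. This is convenient because (B) is a strong monotonicity condition on the inverse; for gradients, compare [13, Proposition 2.4]. The linear part of our inverse is a weighted form of the inverse of the shift example in [6], and it reveals one coordinate per evaluation. By itself it is not strongly monotone enough near the origin. We repair this with one convex term for each scale $\sigma_j$. Each term is switched off until the algorithm has discovered all the coordinates on which it depends, so it gives away nothing about undiscovered coordinates.

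Put $W=\sum_{j=1}^Jr_j^{-2}$. Choose nonnegative integers $n_1,\dots,n_J$ with
$$\sum_jn_j=N,\qquad n_j\le1+Nr_j^{-2}/W.$$
This is possible because $\sum_j\lceil Nr_j^{-2}/W\rceil\ge N$. Give each $i\in\{1,\dots,N\}$ a level $\lambda(i)\in\{1,\dots,J\}$, nonincreasing in $i$, so that $n_j$ indices have level $j$. If $\lambda(i)=j$, set
$$a_i=4r_j\sqrt{n_j},\qquad c_i=\frac1{4\sigma_j\sqrt{n_j}},\qquad b_i=1+\frac{N+1-i}N.$$
Then $a_ic_i=1/L(\sigma_{\lambda(i)})$ and $1+1/N\le b_i\le2$.

For each integer $j<J$, including $j\le0$, let $I_j=\{i:\lambda(i)>j\}$. This is an initial segment of $\{1,\dots,N\}$, and
$$\sum_{i\in I_j}c_i^2\le\frac1{16}\sum_{l>j}\sigma_l^{-2}\le\frac1{(6\sigma_j)^2}.\tag{3.2}$$

Write $[t]_0^1=\min\{\max\{t,0\},1\}$, and define two convex $C^1$ functions by
$$\omega(t)=\int_0^t[\tau]_0^1\,d\tau,\qquad\psi(t)=\begin{cases}t^2/2-3t,&t\le3,\\-9/2,&t\ge3.\end{cases}$$
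For $t\ge0$ we have $-3t\le\psi(t)\le0$ and $-3\le\psi'(t)\le0$. For $j<J$ put
$$h_j(p)=\sum_{i\in I_j}\psi(p_i/\sigma_j)+20\sqrt N\Big(1-\sum_{i\in I_j}c_ip_i\Big),\qquad H_j(p)=r_j\sigma_j\,\omega(h_j(p)).$$
Each $H_j$ is convex and $C^1$. On $\mathbb R^N_+$ its partial derivatives are nonpositive, and by (3.2),
$$\|\nabla H_j(p)\|\le r_j\big(3\sqrt N+\tfrac{20}6\sqrt N\big)\le7r_j\sqrt N.\tag{3.3}$$

Define $F:\mathbb R^N_+\to\mathbb R^N$ by
$$F_i(p)=a_i\Big(\sum_{l\le i}c_lp_l-b_i\Big)-c_i\sum_{l>i}a_lp_l+\sum_{j=-\infty}^{J-1}\partial_iH_j(p).$$
The series converges uniformly by (3.3) and Lemma 2.1, so $F$ is continuous. The off-diagonal part of the linear term is skew-symmetric. Hence
$$\langle F(p)-F(q),p-q\rangle=\sum_i\frac{(p_i-q_i)^2}{L(\sigma_{\lambda(i)})}+\sum_{j<J}\langle\nabla H_j(p)-\nabla H_j(q),p-q\rangle,\tag{3.4}$$
and every term is nonnegative. In particular $F$ is strongly monotone. For $x\in\mathbb R^N$ let $\phi(x)$ be the unique solution $p$ of the complementarity problem
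$$p\ge0,\qquad F(p)\ge x,\qquad\langle p,F(p)-x\rangle=0.\tag{3.5}$$

**Lemma 3.1.** *The mapping $\phi$ has a zero of norm at most $R/3$. The inequality*
$$\langle\phi(x)-\phi(y),x-y\rangle\ge\|\phi(x)-\phi(y)\|^2/L(\sigma_j)$$
*holds for all $x,y$ if $j=J$. If $j<J$, it holds whenever $\|\phi(x)\|,\|\phi(y)\|\le3\sigma_j$.*

**Proof.** Clearly $\phi(F(0))=0$. By the choice of $n_j$ and Lemma 2.1,
$$\|a\|=4\Big(\sum_{j=1}^Jr_j^2n_j^2\Big)^{1/2}\le4\big(N/\sqrt W+2\Psi(\sigma_J)\big).$$
Together with (3.3) and (3.1) this gives
$$\|F(0)\|\le2\|a\|+14\sqrt N\,\Psi(\sigma_J)\le R\Big(8\frac N{U_J}+30\sqrt{\frac N{V_J}}\Big)\le\frac R3.$$

Let $p=\phi(x)$ and $q=\phi(y)$. By (3.5), $\langle p-q,x-y\rangle\ge\langle F(p)-F(q),p-q\rangle$. The case $j=J$ follows from the first sum in (3.4).

Now let $j<J$ and $\|p\|,\|q\|\le3\sigma_j$. We have $\sum_{i\in I_j}\psi(p_i/\sigma_j)\ge-9\sqrt N$, and (3.2) gives $\sum_{i\in I_j}c_ip_i\le1/2$. So $h_j(p)\ge\sqrt N\ge1$, and likewise $h_j(q)\ge1$. Therefore $\omega'=1$ at both values. Since $p_i,q_i\le3\sigma_j$, the term of (3.4) containing $H_j$ equals $\sum_{i\in I_j}(p_i-q_i)^2/L(\sigma_j)$. For $i\notin I_j$ we have $\lambda(i)\le j$, so the first sum in (3.4) supplies at least $(p_i-q_i)^2/L(\sigma_j)$. □

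The decreasing offsets $b_i$ make the next lemma stable under small perturbations, as in Nemirovski's construction [16]. Put $\delta=\min_ia_i/(3N)$.

**Lemma 3.2.** *Let $1\le k\le N$, and suppose that $|x_i|\le\delta$ for all $i\ge k$. Then*
$$\|\phi(x)\|\ge6\varepsilon,\qquad\phi_i(x)=0\ \text{ for }i>k,\qquad\phi(x)=\phi(x_1,\dots,x_k,0,\dots,0).$$

**Proof.** Let $p=\phi(x)$ and $t=\sum_{l\le k}c_lp_l$. The last two terms of $F_k(p)$ are nonpositive, so $-\delta\le x_k\le F_k(p)\le a_k(t-b_k)$. Thus
$$t\ge b_k-\frac1{3N}>1.$$
Since $I_0=\{1,\dots,N\}$, (3.2) gives $\|p\|\ge6\sigma_0=6\varepsilon$.

Let $m>k$ and $j<J$. If $m\in I_j$, then $I_j\supseteq\{1,\dots,k\}$, so $h_j(p)\le20\sqrt N(1-t)<0$ and $\nabla H_j(p)=0$. If $m\notin I_j$, then $H_j$ does not depend on $p_m$. In both cases $\partial_mH_j(p)=0$.

Suppose also that $p_l=0$ for all $l>m$, which is vacuous for $m=N$. Then
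$$F_m(p)\ge a_m(t-b_m)\ge\frac{2a_m}{3N}>\delta\ge x_m,$$
and complementarity gives $p_m=0$. By downward induction, $p_m=0$ and $F_m(p)>\delta$ for every $m>k$. Hence $p$ still solves (3.5) when $x_{k+1},\dots,x_N$ are replaced by zero. □

Next we embed $\phi$ in $\mathbb R^n$ and cut it off far from the origin, so that very distant evaluations carry no information. Let $O$ be an $n\times N$ matrix with orthonormal columns $o_1,\dots,o_N$, and let $Q=\{x:\|x\|\le R\}$. Put
$$\mu=L(0),\qquad M=L(\sigma_J),\qquad\Lambda_0=2R+2\sigma_J/\mu,\qquad\Lambda=\Lambda_0e^{4M/\mu},$$
$$G(x)=O\phi(O^Tx),\qquad T(x)=\mu(x-P_Qx),\qquad\chi(x)=\Big[1-\frac\mu{4M}\log\frac{\|x\|}{\Lambda_0}\Big]_0^1,$$
with $\chi(0)=1$. Thus $\chi=1$ for $\|x\|\le\Lambda_0$ and $\chi=0$ for $\|x\|\ge\Lambda$. Neither $\Lambda$ nor $\delta$ depends on $n$ or $O$. Define
$$\Phi(x)=\chi(x)G(x)+T(x),\qquad f_O(x)=\Phi(x/3).$$

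**Lemma 3.3.** *The mapping $f_O$ satisfies (A) and (B). Moreover,*
$$\|\Phi(x)\|\ge\tfrac23\|G(x)\|\ \text{ if }\|x\|\le\Lambda_0,\qquad\|\Phi(x)\|\ge\sigma_J\ \text{ if }\|x\|\ge\Lambda_0.\tag{3.6}$$

**Proof.** The inequalities of Lemma 3.1 carry over to $G$. Let $\xi=OF(0)$. Then $\|\xi\|\le R/3$ and $G(\xi)=T(\xi)=0$, so $f_O(3\xi)=0$. Since $G$ is $M$-Lipschitz, $\Phi$ is locally Lipschitz. This proves (A).

For $\|x\|>R$, monotonicity gives $\langle G(x),x\rangle\ge\langle G(x),\xi\rangle\ge-\frac13\|G(x)\|\|x\|$. At such points $T(x)$ is a positive multiple of $x$, and elsewhere it is zero. So $\langle\chi G,T\rangle\ge-\frac13\|\chi G\|\|T\|$ everywhere, which implies
$$\|\Phi\|^2\ge\tfrac89\max\{\|\chi G\|,\|T\|\}^2.$$
As $\|T(x)\|\ge2\sigma_J$ for $\|x\|\ge\Lambda_0$, (3.6) follows.

Recall that a mapping is co-coercive with constant $1/\kappa$ exactly when subtracting $\frac\kappa2I$ from it leaves a $\frac\kappa2$-Lipschitz mapping. Almost everywhere the Jacobians exist and satisfy
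$$\Phi'-\big(\tfrac M2+\mu\big)I=\big(\chi G'-\tfrac M2I\big)+\big(G\,\nabla\chi^T-\mu P_Q'\big).$$
The first bracket has operator norm at most $M/2$, because $\|G'-\frac M2I\|\le M/2$ and $0\le\chi\le1$. The second has norm at most $\mu$. This is clear for $\|x\|<\Lambda_0$, where $\nabla\chi=0$. For $\|x\|>\Lambda_0$ it follows from
$$\|P_Q'(x)\|\le\tfrac12,\qquad\|G(x)\|\le2M\|x\|,\qquad\|\nabla\chi(x)\|\le\frac\mu{4M\|x\|}.$$
Hence $\Phi$ is co-coercive on $\mathbb R^n$ with constant $1/(M+2\mu)$.

Let $s=\max\{\|\Phi(x)\|,\|\Phi(y)\|\}$. We claim that
$$\langle\Phi(x)-\Phi(y),x-y\rangle\ge\frac{\|\Phi(x)-\Phi(y)\|^2}{3L(s)}.\tag{3.7}$$
This is trivial if $s=0$. If $s\ge\sigma_J$, it follows from $M+2\mu\le3L(s)$. Otherwise $\sigma_j\le s<2\sigma_j$ for some $j<J$. By (3.6), we then have $\chi(x)=\chi(y)=1$ and $\|G(x)\|,\|G(y)\|\le3\sigma_j$. Lemma 3.1 and the firm nonexpansiveness of $I-P_Q$ show that the left side of (3.7) is at least
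$$\frac{\|G(x)-G(y)\|^2}{L(\sigma_j)}+\frac{\|T(x)-T(y)\|^2}\mu\ge\frac{\|\Phi(x)-\Phi(y)\|^2}{L(\sigma_j)+\mu}.$$
Since $L(\sigma_j)+\mu\le2L(s)$, this proves (3.7), which is condition (B) for $f_O$. □

**Theorem 3.1.** *Assume (3.1), let $\tau>0$, and let $n\ge N+N^2\Lambda^2/(\tau\delta^2)$. For every randomized algorithm on $\mathbb R^n$ there is a mapping $f$ satisfying (A) and (B) such that*
$$\Pr\Big[\min_{k\le N}\|f(x^k)\|\le\varepsilon\Big]\le\tau.$$
*Consequently $\mathcal N_L(R,\varepsilon)\ge10^{-4}\min\{U_J,V_J\}$ for every $J\ge1$.*

**Proof.** We use the usual random rotation argument; see, for example, [17]. Choose the orthonormal system $o_1,\dots,o_N$ uniformly at random. After dividing all query points by $3$, we may regard the algorithm as evaluating $\Phi$.

Fix the seed. Consider an auxiliary run in which the $k$th query $y^k$ receives the answer
$$\chi(y^k)\sum_{i\le k}\phi_i\big(\langle o_1,y^k\rangle,\dots,\langle o_k,y^k\rangle,0,\dots,0\big)\,o_i+T(y^k).$$
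Then $y^k$ depends only on $o_1,\dots,o_{k-1}$. Given these vectors, each $o_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $\langle o_i,y^k\rangle^2$ is at most $\|y^k\|^2/(n-N)$. By Markov's inequality and a union bound, with probability at least $1-\tau$,
$$|\langle o_i,y^k\rangle|\le\delta\quad\text{whenever }1\le k\le i\le N\text{ and }\|y^k\|\le\Lambda.$$

On this event every auxiliary answer equals $\Phi(y^k)$. This follows from Lemma 3.2 if $\|y^k\|\le\Lambda$, and from $\chi(y^k)=0$ otherwise. By induction on $k$, the auxiliary run is then the true run. Lemma 3.2 and (3.6) give
$$\|\Phi(y^k)\|\ge\min\{4\varepsilon,\sigma_J\}>\varepsilon\qquad(k\le N).$$
Thus the probability of success, over both $O$ and the seed, is at most $\tau$. For some fixed $O$ it is therefore at most $\tau$ over the seed, and we take $f=f_O$.

For the last assertion take $\tau=1/4$ and the largest $N$ allowed by (3.1). If there is no such $N$, use $\mathcal N_L\ge1$. □

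**Remark.** With $C=\mathbb R^n$, the mappings $f_O$ satisfy all the hypotheses $(A_1)$–$(D_1)$ of [1]. The coercivity condition $(C_1)$ holds because $f_O(x)$ is a positive multiple of $x$ for $\|x\|\ge3\Lambda$. Condition $(D_1)$ concerns only solutions at which $f\ne0$, and there are none.

**Theorem 3.2.** *For every modulus $L$ and all $R,\varepsilon>0$,*
$$\Gamma/40000\le\mathcal N_L(R,\varepsilon)\le1+40000\,\Gamma.$$
*The upper bound is achieved by a deterministic algorithm.*

**Proof.** Combine Theorem 2.3 with Theorem 3.1, applied to the index $J_0$ of Lemma 2.1. □

**Theorem 3.3.** *Fix $L$ and $\varepsilon$, and let $R\to\infty$.*

(i) *If $\int_0^\infty ds/L(s)<\infty$, then $\mathcal N_L(R,\varepsilon)=\Theta(R^2)$, and Algorithm 1 with $S=\varepsilon$ and $\rho_k=\Psi(\varepsilon)$ has optimal order.*

(ii) *If $\int_0^\infty ds/L(s)=\infty$, then $\mathcal N_L(R,\varepsilon)=o(R^2)$, and no choice of step lengths gives Algorithm 1 optimal order.*

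(iii) *$\mathcal N_L(R,\varepsilon)=\Theta(R)$, as for co-coercive mappings, if and only if $\int_1^\infty L(s)^2s^{-3}\,ds<\infty$.*

**Proof.** We always have $\Gamma\ge R^2/\Psi(\infty)^2$. For each fixed $J$ we have $\Gamma\le V_J$ when $R$ is large. Hence $\Gamma/R^2\to\Psi(\infty)^{-2}$. Parts (i) and (ii) now follow from Theorems 3.2 and 2.1.

Since $L$ is nondecreasing, the integral in (iii) is finite exactly when $W_\infty=\sum_{j\ge1}r_j^{-2}$ is finite. Lemma 2.1 gives $\Gamma\le U_{J_0}\le R\sqrt{W_\infty}$. Theorem 3.1, used for each fixed $J$, gives $\liminf_{R\to\infty}\mathcal N_L/R\ge10^{-4}\sqrt{W_\infty}$. Together with Theorem 3.2 these prove (iii). □

**Example 1.** Fix $\varepsilon$. For $L(s)=(1+s)^\alpha$, Theorem 3.3 gives the order $R$ if $0\le\alpha<1$ and the order $R^2$ if $\alpha>1$. To see the transition, take
$$L(s)=(1+s)\log^\beta(e+s),\qquad-\tfrac12<\beta<1.$$
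Then $r_j\asymp j^{-\beta}$, $U_J\asymp RJ^{\beta+1/2}$ and $V_J\asymp R^2J^{2\beta-2}$ for $j,J\ge1$. The two quantities balance at $J\asymp R^{2/(5-2\beta)}$, so
$$\mathcal N_L(R,\varepsilon)=\Theta\big(R^{6/(5-2\beta)}\big).$$
These exponents fill the interval $(1,2)$. The modulus $1+s$ of Yang's example is the case $\beta=0$.

## 4. An application

Let $L(s)=L_0+L_1s$ with $L_0,L_1>0$. Condition (B′) then says that $f$ is monotone and $(L_0,L_1)$-Lipschitz in the sense of [9, Assumption 1.1, $\alpha=1$]. The preceding results remove the logarithmic factor from the estimate of [11] in the range $\varepsilon\le L_0/L_1$.

**Theorem 4.1.** *Let $R>0$ and $0<\varepsilon\le L_0/L_1$. Consider monotone $(L_0,L_1)$-Lipschitz mappings satisfying (A), in unrestricted dimension. The worst-case number of evaluations needed to find $x$ with $\|f(x)\|\le\varepsilon$ is*
$$\Theta\Big(1+\frac{L_0R}\varepsilon+(L_1R)^{6/5}\Big),$$
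*with absolute constants. The upper bound is deterministic. The lower bound holds for randomized algorithms with success probability at least $1/2$, even on the subclass satisfying (B).*

**Proof.** Replacing $f(x)$ by $(L_1/L_0)f(x/L_1)$, we may assume that $L_0=L_1=1$ and $\varepsilon\le1$. Then $\Psi(s)=\log(1+s)$ and $1/r_j=1+1/\sigma_j$. For $J\ge1$,
$$\max\Big\{\frac R{2\varepsilon},R\sqrt J\Big\}\le U_J\le\frac R\varepsilon+R\sqrt J,\qquad V_J\ge\frac{R^2}{4J^2}.\tag{4.1}$$

*Lower bound.* For $J\ge1$, (4.1) gives $\max\{U_J,V_J\}\ge(U_J^4V_J)^{1/5}\ge R^{6/5}/2$. For $J=0$ we have $1+V_0\ge1+(R/\varepsilon)^2\ge\max\{R/\varepsilon,R^{6/5}\}$. Hence
$$1+\Gamma\ge\tfrac12\max\{R/\varepsilon,R^{6/5}\}.$$
The lower bound follows from Theorem 3.2 and $\mathcal N_L\ge1$.

*Upper bound.* We first find a point $y$ with $\|y-x^*\|\le R$ and $\|f(y)\|\le S$, for a suitable $S$. If $R\le1$, Lemma 2.3(ii) allows $y=0$ and $S=2$.

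If $R>1$, put $\rho=R^{2/5}$ and $S=4Re^\rho$. Suppose that $\|x-x^*\|\le R$ and $\|f(x)\|>S$. Let $d=f(x)/\|f(x)\|$ and $z=x^*+\rho d$. Then $\|x-z\|\le2R$, and $\|f(z)\|\le e^\rho$ by Lemma 2.3(ii). Monotonicity gives
$$\langle d,x-x^*\rangle-\rho=\frac{\langle f(x),x-z\rangle}{\|f(x)\|}\ge\frac{\langle f(z),x-z\rangle}{\|f(x)\|}\ge-\frac12.$$
Since $\rho>1$, we get $\langle d,x-x^*\rangle\ge\rho/2$. By (2.1), each step of Algorithm 1 with $\rho_k=\rho/2$ lowers the squared distance to $x^*$ by at least $\rho^2/4$. It therefore finds $y$ in at most $1+4R^{6/5}$ evaluations.

In both cases, run Algorithm 2 from $y$, and put $J=\lceil\log_2(S/\varepsilon)\rceil$. Then $J=O(1+\log(1/\varepsilon)+R^{2/5})$. By Theorem 2.2 and (4.1), the remaining cost is $O(U_{J+3})=O(R/\varepsilon+R^{6/5})$. □

Thus (B) and (B′) lead to the same order of complexity for an affine modulus when $\varepsilon\le L_0/L_1$. We do not know whether this remains true for moduli of superlinear growth, because the proof of Lemma 2.2 needs (B). The dimension required in Theorem 3.1 is also very large, and we have not determined the complexity in a prescribed dimension or for a general set $C$.
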